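\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}

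\title[Dimension-free Logvinenko-Sereda-Kovrijkine inequalities]
{Dimension-free Logvinenko-Sereda-Kovrijkine inequalities on the sphere for sets that are thick in small caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a subset of the unit sphere in $\RR^d$ that has density at least $\gamma$ in every cap of a given radius $a\le\pi/3$.
We show that $\norm{f}_{L^q}\le(c/\gamma)^{c(aN+1/q)}\norm{f}_{L^q(S)}$ for all spherical polynomials of degree at most $N$ and all $1\le q\le\infty$.
The constant $c$ is universal; in particular, it does not depend on $d$.
For larger caps the inequality holds with an explicit correction factor, which cannot be omitted.
For $q=2$, $d\ge4$, $a\le\pi/3$ and fixed $\gamma\le1/24$, the logarithm of the best constant is of order $\min\{aN,a^2N(N+d)/d\}$, up to an additive constant.
We deduce control cost bounds for the spherical heat equation and a dimension-free form of Kovrijkine's theorem for Euclidean sets that are thick with respect to balls.
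\end{abstract}
\maketitle

\section{Introduction and results}

We pursue two goals.
One is an uncertainty relation for spherical polynomials whose constant is explicit in all parameters, including the dimension and the scale on which the observation set is thick.
The other is to carry this information over to the Laplace-Beltrami operator and to the control cost of the heat equation.

The model for such estimates is Euclidean.
Suppose that $S\subset\RR^n$ fills at least a fraction $\gamma$ of every axis-parallel cube of side $a$, and that the Fourier transform of $f\in L^2(\RR^n)$ is supported in a ball of radius $\lambda$.
Then $\norm f_{L^2(\RR^n)}\le C\norm f_{L^2(S)}$ by the work of Panejah, Kacnel'son, and Logvinenko and Sereda \cite{Pan,Kac,LS}.
Kovrijkine \cite{KovT,Kov} showed that one may take
\begin{equation}\label{eq:Kov}
 C=(c^n/\gamma)^{n(ca\lambda+1)}
\end{equation}
with a universal $c$. Thus fine scales are rewarded, while the dimension enters both the base and the exponent.

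Now let $d\ge2$ and $\sph^{d-1}_R=\{x\in\RR^d:|x|=R\}$.
By a \emph{spherical polynomial of degree at most $N$}, where $N\ge1$ is an integer, we mean the restriction to $\sph^{d-1}_R$ of a complex polynomial of degree at most $N$.
The \emph{cap} $K(x,a)$ consists of the points at geodesic distance at most $a$ from $x$.

\begin{definition}[Thick sets]
Let $0<\gamma\le1$ and $0<a\le\pi R$.
A measurable set $S\subset\sph^{d-1}_R$ is \emph{$(\gamma,a)$-thick} if $|S\cap K(x,a)|\ge\gamma|K(x,a)|$ for every $x\in\sph_R^{d-1}$.
\end{definition}

Our starting point is the main result of \cite{DV}, where radii are normalized differently by a factor $\pi$.

\begin{theorem}[Dicke, Veseli\'c]\label{thm:DV}
There is a constant $c(d)$ such that, for $1\le q\le\infty$, every $(\gamma,a)$-thick set $S$ and every spherical polynomial $f$ of degree at most $N$,
\[
 \norm f_{L^q(\sph^{d-1}_R)}\le\Bigl(\frac{c(d)}\gamma\Bigr)^{2N+1/q}\norm f_{L^q(S)}.
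\]
\end{theorem}

Unlike \eqref{eq:Kov}, this bound does not improve as $a$ decreases, and \cite[Section~3]{DV} leaves it open whether the scale can be brought into the exponent.
We show that it can, and that the dimension can be removed at the same time as long as the caps stay away from hemispheres.
Put
\begin{equation}\label{eq:theta}
 \vartheta=\max\bigl\{\cos_+^2(a/R),\,1/d\bigr\},\qquad \cos_+=\max\{\cos,0\}.
\end{equation}
If $a\le\pi R/3$, then $\vartheta\ge1/4$ in every dimension.
The symbols $c,c_0,c_1,\dots$ denote positive \emph{universal} constants, and $c$ may change from line to line.

\begin{theorem}[Logvinenko-Sereda-Kovrijkine inequality with universal constants]\label{thm:main}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property.
Let $d\ge2$, $R>0$ and $1\le q\le\infty$, let $S\subset\sph^{d-1}_R$ be $(\gamma,a)$-thick, and let $f$ be a spherical polynomial of degree at most $N$. Then
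\begin{equation}\label{eq:main}
 \norm f_{L^q(\sph^{d-1}_R)}\le\Bigl(\frac{c_1}{\gamma\vartheta}\Bigr)^{m+1/q}\norm f_{L^q(S)},
 \qquad m=\min\Bigl\{2N,\ C_\varepsilon\frac{aN}R+\frac\varepsilon q\Bigr\}.
\end{equation}
\end{theorem}

Since $\vartheta\ge1/d$, this contains Theorem~\ref{thm:DV} with $c(d)=c_1d$.
Section~\ref{sec:sharp} shows that a term of order $aN/R$ is needed in the exponent when $aN/R$ is large, and that $\vartheta$ cannot be dropped from the base.

\begin{remark}
Marzo and Ortega-Cerd\`a \cite{MO} characterized the sequences of sets for which the constant stays bounded as $N\to\infty$ by thickness on a scale $a\sim R/N$.
Versions on compact manifolds are due to Ortega-Cerd\`a and Pridhnani \cite{OP} and to Wang, Xu and Zhang \cite{WXZ}.
Deleporte, Lagac\'e and Rouveyrol \cite{DLR} prove a spectral inequality that is uniform over manifolds with given dimension and curvature bound.
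Chen and Huang \cite{CH} extend the case $q=\infty$ of Theorem~\ref{thm:DV} to fractal sets.
All these results concern a fixed dimension.
\end{remark}

Letting $R\to\infty$ gives a statement that, to our knowledge, is also new in flat space.
We use the convention $f(x)=\int\hat f(\xi)\e^{ix\cdot\xi}\dd\xi$.

\begin{corollary}\label{cor:flat}
Let $n\ge1$, $a,\lambda>0$, $\gamma,\varepsilon\in(0,1]$ and $1\le q\le\infty$.
Let $S\subset\RR^n$ be measurable with $|S\cap B|\ge\gamma|B|$ for every Euclidean ball $B$ of radius $a$.
If $f\in L^q(\RR^n)$ and $\hat f$ is supported in $\{|\xi|\le\lambda\}$, then
\[
 \norm f_{L^q(\RR^n)}\le\Bigl(\frac{4c_1}\gamma\Bigr)^{6C_\varepsilon a\lambda+(1+\varepsilon)/q}\norm f_{L^q(S)}.
\]
\end{corollary}

Note that thickness refers to balls here and to cubes in \eqref{eq:Kov}. Passing from one notion to the other changes $(\gamma,a)$ by factors that depend on $n$.

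For $q=2$, a large dimension even helps.
Let $P_{-\Delta}((-\infty,E])$ be the spectral projection of the Laplace-Beltrami operator on $\sph^{d-1}_R$, and write
\[
 L=\log\frac2{\gamma\vartheta}.
\]

\begin{theorem}[Spectral inequality]\label{thm:spec}
Let $S\subset\sph^{d-1}_R$ be $(\gamma,a)$-thick, let $E\ge0$, and put $b=a\sqrt{E/(d-1)}$.
Then every $f\in\Ran P_{-\Delta}((-\infty,E])$ satisfies
\[
 \norm f_{L^2(\sph^{d-1}_R)}\le\Bigl(\frac{c_1}{\gamma\vartheta}\Bigr)^{m+1/2}\norm f_{L^2(S)},
 \qquad m=c_2\min\bigl\{a\sqrt E,\ b^2+b\sqrt L\bigr\}.
\]
\end{theorem}

For $a\le\pi R/3$ and fixed $\gamma$, the constant therefore stays bounded up to energies of order $d/a^2$, and not merely $1/a^2$.
At fixed density, Theorems~\ref{thm:main} and~\ref{thm:spec} together give the correct joint dependence on degree, scale and dimension.

\begin{theorem}[Order of the best constant]\label{thm:two}
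Let $d\ge4$, $0<a\le\pi/3$, $0<\gamma\le1/24$ and $N\ge1$.
Let $\mathcal C$ be the least number such that $\norm f_{L^2(\sph_1^{d-1})}\le\mathcal C\norm f_{L^2(S)}$ for all $(\gamma,a)$-thick $S\subset\sph^{d-1}_1$ and all spherical polynomials of degree at most $N$. Then
\[
 c_3\mu-1\le\log\mathcal C\le c_4(1+\mu)\log^{3/2}(2/\gamma),
 \qquad\mu=\min\Bigl\{aN,\ \frac{a^2N(N+d)}d\Bigr\}.
\]
\end{theorem}

We do not claim that the dependence on $\gamma$ in this theorem is optimal.
The Lebeau-Robbiano method, in the quantitative form of \cite{NTTV}, turns Theorem~\ref{thm:spec} into an estimate for the heat semigroup.

\begin{corollary}[Observability]\label{cor:obs}
If $S\subset\sph^{d-1}_R$ is $(\gamma,a)$-thick, then for all $T>0$ and $g\in L^2(\sph^{d-1}_R)$
\[
 \norm{\e^{T\Delta}g}_{L^2(\sph^{d-1}_R)}^2\le C_{\mathrm{obs}}^2\int_0^T\norm{\e^{t\Delta}g}_{L^2(S)}^2\dd t,
 \qquad C_{\mathrm{obs}}^2=\frac1T\exp\Bigl(c_5\Bigl(L+\frac{a^2L^2}T\Bigr)\Bigr).
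\]
\end{corollary}

\begin{remark}
By duality, $C_{\mathrm{obs}}$ bounds the cost of steering the heat equation to zero in time $T$ with a control supported in $S$.
The bound in \cite{DV} has $R^2/T$ in place of $a^2/T$, and its constants depend on $d$.
For $a\le\pi R/3$ we have $L\le\log(8/\gamma)$, so the present bound is uniform in $R$ and $d$.
Its exponential singularity at $T=0$ disappears in the homogenization limit $a\to0$, as was shown in Euclidean space in \cite{NTTV}.
\end{remark}

Let us describe the method and its sources.
As in \cite{DV}, we restrict polynomials to great circles.
From \cite{Kov} we take a one-dimensional lemma and the device of discarding the places where some derivative is too large.
Coverings by caps, which cost a factor depending on $d$, are replaced by an average over all great circles.
The difficulty is that $S$ may be visible from a given point only in a fraction of order $\gamma\vartheta$ of the directions.
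We must therefore control the growth of $f$ outside a still smaller set of directions.
Proposition~\ref{prop:growth} achieves this by passing to random great spheres of dimension about $L$. There, a loss that is exponential in the dimension is only a power of $\gamma\vartheta$.

Other kinds of estimates that are uniform in the dimension have been studied before:
\begin{itemize}
\item Remez-type inequalities for polynomials on convex bodies and for analytic functions on balls \cite{CW,NSV};
\item Bernstein-Markov inequalities in Gauss space \cite{EI,Kos,CCLZ}, where averaging over random circles, which we also use, goes back to Maurey and Pisier (see \cite{EI});
\item a Logvinenko-Sereda theorem for the Hankel transform that is uniform in the order of the transform \cite{Han}, which corresponds to radial functions and radial sets.
\end{itemize}

\section{Proofs}

By scaling we assume $R=1$, except in Subsection~\ref{ssec:flat}. We may take $S$ to be a Borel set.
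We write $n=d-1$ and $\sph^n=\sph^{d-1}_1$, and denote by $\Pi_N$ the spherical polynomials of degree at most $N$.
Every sphere carries its uniform probability measure $\sigma$, and integrals and norms $\norm\cdot_q$ refer to this measure.

For $p\in\sph^n$, the symbols $\PP_v$ and $\EE_v$ refer to a uniformly distributed unit vector $v\in p^\perp$. Put
\[
 \kappa_{p,v}(t)=p\cos t+v\sin t,\qquad f_{p,v}=f\circ\kappa_{p,v}.
\]
If $f\in\Pi_N$, then $f_{p,v}$ is a trigonometric polynomial of degree at most $N$, which we regard as an entire function.
When $p$ is uniformly distributed, the law of $(p,v)$ is invariant under the geodesic flow $(p,v)\mapsto(\kappa_{p,v}(t),\kappa_{p,v}'(t))$. This flow replaces $f_{p,v}$ by $f_{p,v}(t+\cdot)$.

We also need Beckner's theorem \cite{Bec}: on a sphere of any dimension and for $r\ge2$, multiplying the harmonics of degree $\ell$ by $(r-1)^{-\ell/2}$ defines a contraction from $L^2$ to $L^r$. It implies
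\begin{equation}\label{eq:Beckner}
 \norm g_r\le(r-1)^{j/2}\norm g_2\qquad(g\in\Pi_j,\ 2\le r<\infty).
\end{equation}

\subsection{Reduction to great circles}

We first recall two one-dimensional results. Part (a) is contained in \cite[Lemma~1]{Kov}, and part (b) in the Tur\'an lemma of Nazarov \cite{Naz}.

\begin{lemma}\label{lem:1d}
There is $c_0\ge1$ with the following property. Let $m\ge0$, and suppose that either
\begin{itemize}
\item[(a)] $\varphi$ is entire and $\max_{|z|\le4}|\varphi(z)|\le2^m|\varphi(0)|$, or
\item[(b)] $\varphi$ is a linear combination of at most $m+1$ functions $\e^{i\lambda z}$ with $\lambda\in\RR$.
\end{itemize}
Then $|\varphi(0)|\le(c_0/|A|)^m\sup_A|\varphi|$ for every measurable $A\subset[0,1]$ with $|A|>0$.
\end{lemma}

Polar coordinates within a single cap lead to a Jacobian that degenerates as $d\to\infty$. We avoid it by moving the centre of the cap. From now on,
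\[
 \eta=\gamma\vartheta/200.
\]

\begin{lemma}\label{lem:rays}
If $S$ is $(\gamma,a)$-thick, then for every $p\in\sph^n$
\[
 \frac1{4a}\int_0^{4a}\PP_v\bigl(\kappa_{p,v}(t)\in S\bigr)\dd t\ge\eta.
\]
\end{lemma}

\begin{proof}
Call the left hand side $J$.
Suppose that $y$ is a random point with $\PP(y\in S)\ge\gamma$ whose law is invariant under the orthogonal maps fixing $p$.
Given $t=\dist(p,y)$, the point $y$ is then distributed as $\kappa_{p,v}(t)$.
Hence, if $t$ lies in $[0,4a]$ and has a density bounded by $\rho$, then $J\ge\gamma/(4a\rho)$.

If $\vartheta=1/d$, then $a\ge\pi/4$, and we take $y$ uniform on $\sph^n$.
Averaging the thickness condition over all centres gives $\sigma(S)\ge\gamma$.
Since $\int_0^\pi\sin^{n-1}t\dd t\ge2/n$, we may take $\rho=n/2$. So $J\ge\gamma/(2\pi n)\ge\eta$.

Otherwise $a<\pi/2$ and $\vartheta=\cos^2a$. Let $\delta=\min\{a,\pi/2-a\}$, so that $\delta/a\ge(2/\pi)\cos a$.
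Choose $\tau$ uniformly in $[a+\delta/2,a+\delta]\subset(0,\pi/2]$, then $x$ uniformly at distance $\tau$ from $p$, and then $y$ uniformly in $K(x,a)$.
Thickness gives $\PP(y\in S)\ge\gamma$.
Let $r=\dist(x,y)$, and let $\xi$ be the cosine of the angle at $x$ in the triangle $pxy$.
The pair $(r,\xi)$ is independent of $\tau$, and
\[
 \cos t=\cos\tau\cos r+\xi\sin\tau\sin r.
\]
Moreover, $0<\tau-r\le t\le\tau+r<\pi$ and $t\le3a$. For fixed $(r,\xi)$ we obtain
\[
 \sin t\,\frac{\partial t}{\partial\tau}=\sin\tau\cos r-\xi\cos\tau\sin r\ge\sin(\tau-r)\ge\frac\delta\pi,
\]
and thus $\partial t/\partial\tau\ge\delta/(3\pi a)$.
As $\tau$ has density $2/\delta$, we may take $\rho=6\pi a/\delta^2$. This yields $J\ge\gamma\cos^2a/(6\pi^3)\ge\eta$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $S$ be $(\gamma,a)$-thick, $f\in\Pi_N$, $1\le q<\infty$ and $m\ge0$, and let $G\subset\sph^n$ be measurable.
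Assume either that $m=2N$, or that
\begin{equation}\label{eq:hyp}
 \PP_v\Bigl(\max_{|z|\le16a}|f_{p,v}(z)|>2^m|f(p)|\Bigr)\le\frac\eta4\qquad\text{for all }p\in G.
\end{equation}
Then
\[
 \int_G|f|^q\le\frac2\eta\Bigl(\frac{4c_0}\eta\Bigr)^{mq}\int_S|f|^q.
\]
\end{lemma}

\begin{proof}
Fix $p\in G$. Outside a set of directions of probability at most $\eta/4$, Lemma~\ref{lem:1d} applies to $\varphi(z)=f_{p,v}(4az)$.
For such $v$, the set of $s\in[0,1]$ with $|\varphi(s)|<(\eta/4c_0)^m|f(p)|$ has measure at most $\eta/4$.
Indeed, a compact subset of measure at least $\eta/4$ would contradict Lemma~\ref{lem:1d}.

Let $t$ be uniform in $[0,4a]$ and independent of $v$.
By Lemma~\ref{lem:rays}, with probability at least $\eta-\eta/4-\eta/4$ we have both $\kappa_{p,v}(t)\in S$ and $|f_{p,v}(t)|\ge(\eta/4c_0)^m|f(p)|$. Therefore
\[
 \frac1{4a}\int_0^{4a}\EE_v\bigl[(\mathbf 1_S|f|^q)(\kappa_{p,v}(t))\bigr]\dd t\ge\frac\eta2\Bigl(\frac\eta{4c_0}\Bigr)^{mq}|f(p)|^q.
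\]
By flow invariance, the integral of the left hand side over all $p\in\sph^n$ equals $\int_S|f|^q$.
\end{proof}

\subsection{Derivatives on spheres of low dimension}

Equip the real skew-symmetric $d\times d$ matrices with the scalar product $\frac12\operatorname{tr}(\Omega^{\mathsf T}\Omega')$.
For such a matrix put $D_\Omega g(x)=\frac{\mathrm d}{\mathrm dt}g(\e^{t\Omega}x)|_{t=0}$.
These operators depend linearly on $\Omega$, preserve $\Pi_N$, and commute with $\Delta$.
If $(D_\alpha)$ corresponds to an orthonormal basis, then $\sum_\alpha|D_\alpha g|^2=|\nabla g|^2$, where $\nabla$ is the spherical gradient.

For $p\in\sph^n$, the map $v\mapsto\Omega_v=vp^{\mathsf T}-pv^{\mathsf T}$ is an isometry on $p^\perp$, and $\e^{t\Omega_v}p=\kappa_{p,v}(t)$ for $|v|=1$.
Let $\cD^jf(p)$ be the symmetrization of the $j$-linear form $(v_1,\dots,v_j)\mapsto D_{\Omega_{v_1}}\cdots D_{\Omega_{v_j}}f(p)$ on $p^\perp$. Then
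\begin{equation}\label{eq:forms}
 \cD^jf(p)(v,\dots,v)=f_{p,v}^{(j)}(0)\quad(|v|=1),\qquad
 \hs{\cD^jf(p)}^2\le\sum_{\alpha_1,\dots,\alpha_j}|D_{\alpha_1}\cdots D_{\alpha_j}f(p)|^2.
\end{equation}
Here the Hilbert-Schmidt norm of a form is the $\ell^2$-norm of its coefficients in an orthonormal basis. In particular, $|f^{(j)}_{p,v}(0)|\le\hs{\cD^jf(p)}$.
A symmetric form is determined by its diagonal.
Hence restricting $f$ to a great sphere through $p$ with tangent space $H$ replaces $\cD^jf(p)$ by its restriction $\cD^jf(p)|_H$.

The next lemma is Kovrijkine's distinction between good and bad intervals, applied to points.

\begin{lemma}\label{lem:good}
Let $\nu$ be a measure, $f\in L^2(\nu)$, $\lambda_j>0$, and let $g_j\ge0$ satisfy $\norm{g_j}_{L^2(\nu)}\le\lambda_j\norm f_{L^2(\nu)}$ for all $j\ge1$.
Then the set where $g_j\le2^j\lambda_j|f|$ for all $j\ge1$ carries at least two thirds of $\int|f|^2\dd\nu$.
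\end{lemma}

\begin{proof}
On the complement, $|f|^2\le\sum_{j\ge1}4^{-j}\lambda_j^{-2}g_j^2$. Now integrate.
\end{proof}

Hilbert-Schmidt norms are naturally controlled in $L^2$.
We reach smaller exponents by means of a weight that imitates $|f|^{q-2}$.
The resulting loss is exponential in the dimension, but it affects only the mass of the good set and not the bound on the derivatives.

\begin{lemma}\label{lem:low}
Let $1\le k\le N$ and $1\le q\le2$, and let $f$ be a spherical polynomial of degree at most $N$ on $\sph^k$. Then the set
\[
 G_0=\bigl\{p\in\sph^k:\hs{\cD^jf(p)}\le(16N)^j|f(p)|\text{ for all }j\ge1\bigr\}
\]
satisfies $\int_{G_0}|f|^q\ge2\e^{-12k}\norm f_q^q$.
\end{lemma}

\begin{proof}
Assume $\norm f_q=1$. Put $M=\lceil N/k\rceil$, so that $N\le kM\le2N$.

\emph{Step 1: kernels.}
With $\theta=\dist(x,y)$ let
\[
 \chi(x,y)=\Bigl(\frac{\sin((M+1/2)\theta)}{(2M+1)\sin(\theta/2)}\Bigr)^{2k},\qquad
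 \psi(x,y)=\Bigl(\frac3{1+M\theta}\Bigr)^{2k}.
\]
Then $\chi$ is a polynomial of degree $2kM$ in $x\cdot y$, with $\chi(y,y)=1$ and $0\le\chi\le\min\{1,\psi\}$.
Polar coordinates give
\[
 \int\psi(x,y)\dd\sigma(y)\le\frac k2\,9^kM^{-k}\int_0^\infty\frac{u^{k-1}}{(1+u)^{k+1}}\dd u\le9^kM^{-k}.
\]
The dimension $D$ of the space $\Pi_{3kM}$ on $\sph^k$ satisfies $D\le2\binom{3kM+k}k\le2(4\e M)^k\le(22M)^k$. Thus
\begin{equation}\label{eq:Dpsi}
 D\int\psi(x,y)\dd\sigma(y)\le200^k.
\end{equation}
The reproducing kernel of $\Pi_{3kM}$ equals $D$ on the diagonal.
So every $g$ in this space satisfies $\norm g_\infty^2\le D\norm g_2^2$, and consequently $\norm g_\infty^q\le D\norm g_q^q$.
In particular, $Z:=\int\chi(x,y)^2\dd\sigma(y)\ge1/D$.

Define the positive function $U(y)=D\int|f(x)|^q\psi(x,y)\dd\sigma(x)$.
Using \eqref{eq:Dpsi}, and taking $g=f\chi(\cdot,y)$ together with $\chi^q\le\psi$, we get
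\begin{equation}\label{eq:U}
 \int U\le200^k,\qquad|f(x)\chi(x,y)|^q\le U(y)\quad\text{for all }x,y.
\end{equation}
Moreover, $\log U$ is Lipschitz with constant $2kM\le4N$, because each $\log\psi(x,\cdot)$ is.

\emph{Step 2: the weight.}
Let $\beta=(2-q)/q\in[0,1]$ and
\[
 w(x)=\int\chi(x,y)^2\dd\nu(y),\qquad\dd\nu=Z^{-1}U^{-\beta}\dd\sigma.
\]
This function is smooth and positive. We claim that
\begin{equation}\label{eq:w}
 |f|^2w\le200^k|f|^q,\qquad\int|f|^2w\ge200^{-k},\qquad|\nabla w|\le4Nw.
\end{equation}
For $q=2$ we have $w=1$, so let $q<2$.
By \eqref{eq:U} and \eqref{eq:Dpsi}, $|f(x)|^{2-q}w(x)\le Z^{-1}\int\chi(x,y)^q\dd\sigma(y)\le200^k$. This is the first claim.
Jensen's inequality for the probability measures $Z^{-1}\chi(x,\cdot)^2\dd\sigma$ gives $\int w^{-1/\beta}\le\int U\le200^k$.
The second claim now follows from H\"older's inequality
\[
 1=\int|f|^q\le\Bigl(\int|f|^2w\Bigr)^{q/2}\Bigl(\int w^{-1/\beta}\Bigr)^{1-q/2}.
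\]
For the third, given $x$ and $x'$, choose a rotation $O$ with $Ox=x'$ that moves no point by more than $\dist(x,x')$. Then
\[
 w(x')=Z^{-1}\int\chi(x,y)^2U(Oy)^{-\beta}\dd\sigma(y)\le\e^{4N\dist(x,x')}w(x).
\]

\emph{Step 3: a weighted Bernstein inequality.}
Let $g\in\Pi_N$ and $\chi_y=\chi(\cdot,y)$.
The degree of $g\chi_y$ is at most $5N$, and the eigenvalues of $-\Delta$ on $\Pi_{5N}$ are at most $5N(5N+k-1)\le30N^2$.
Hence $\norm{\nabla(g\chi_y)}_2^2\le30N^2\norm{g\chi_y}_2^2$. By the Cauchy-Schwarz inequality,
\[
 \bigl|w\nabla g+\tfrac12g\nabla w\bigr|^2=\Bigl|\int\chi_y\nabla(g\chi_y)\dd\nu(y)\Bigr|^2\le w\int|\nabla(g\chi_y)|^2\dd\nu(y).
\]
We divide by $w$, integrate, and use $|\nabla w|\le4Nw$. This gives
\[
 \norm{\nabla g}_{L^2(w\dd\sigma)}\le(\sqrt{30}+2)N\norm g_{L^2(w\dd\sigma)}\le8N\norm g_{L^2(w\dd\sigma)}.
\]
Since the $D_\alpha$ preserve $\Pi_N$, iteration and \eqref{eq:forms} yield $\int\hs{\cD^jf}^2w\le(8N)^{2j}\int|f|^2w$.
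Finally, by Lemma~\ref{lem:good} and \eqref{eq:w},
\[
 \int_{G_0}|f|^q\ge200^{-k}\int_{G_0}|f|^2w\ge\tfrac23\,200^{-2k}\ge2\e^{-12k}.\qedhere
\]
\end{proof}

\subsection{Random subspaces}

Lemma~\ref{lem:low} will give bounds on only an exponentially small proportion of the $k$-dimensional tangent subspaces.
The next lemma turns them into bounds in all but an exponentially small proportion of the directions.

\begin{lemma}\label{lem:sub}
For every $s\ge1$ there is a constant $A_s$, depending only on $s$, with the following property.
Let $1\le j<k\le n$, let $\Phi$ be a complex-valued symmetric $j$-linear form on $\RR^n$, and let $H$ be a uniformly distributed $k$-dimensional subspace of $\RR^n$.
If $\PP(\hs{\Phi|_H}\le1)\ge\e^{-12k}$, then a uniformly distributed unit vector $v\in\RR^n$ satisfies
\[
 \PP\bigl(|\Phi(v,\dots,v)|>A_s^j\bigr)\le\e^{-sk}.
\]
\end{lemma}

\begin{proof}
Assume $\Phi\ne0$. Let $X_1,\dots,X_k$ be independent standard Gaussian vectors in $\RR^n$, and let $X$ be the matrix with these columns.
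We use two standard facts, see \cite{DS,Led}.
First, $\EE\norm X_{\mathrm{op}}\le\sqrt n+\sqrt k$.
Second, a $\lambda$-Lipschitz function $F$ satisfies $\PP(F(X_1)-\EE F(X_1)>u)\le\e^{-u^2/(2\lambda^2)}$ for $u>0$.

\emph{Step 1: the hypothesis.} Put
\[
 \Sigma=\sum_{l_1,\dots,l_j=1}^k|\Phi(X_{l_1},\dots,X_{l_j})|^2\le\norm X_{\mathrm{op}}^{2j}\,\hs{\Phi|_{\Ran X}}^2.
\]
The event $\norm X_{\mathrm{op}}\le4\sqrt n$ has probability at least $1/2$.
Conditionally on it, $\Ran X$ is still uniformly distributed, by orthogonal invariance. Hence
\begin{equation}\label{eq:Sup}
 \PP\bigl(\Sigma\le(16n)^j\bigr)\ge\tfrac12\e^{-12k}.
\end{equation}

\emph{Step 2: a concentrated majorant.}
For $0\le i\le j$ let $\phi_i(x)$ be the Hilbert-Schmidt norm of the $i$-linear form obtained by inserting $x$ into $j-i$ arguments of $\Phi$. Let
\[
 V(x)=\max_{0\le i\le j}k^{i/2}\phi_i(x).
\]
Then $V>0$ and $V(x)\ge|\Phi(x,\dots,x)|$.
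The binomial formula gives $\phi_i(x+h)\le\sum_r\binom{j-i}r|h|^r\phi_{i+r}(x)$, so that $V(x+h)\le(1+|h|/\sqrt k)^jV(x)$.
Thus $\log V$ is Lipschitz with constant $j/\sqrt k$. With $V_0=\exp\EE\log V(X_1)$ we get, for either sign and all $t>0$,
\begin{equation}\label{eq:conc}
 \PP\bigl(\pm\log(V(X_1)/V_0)>tj\bigr)\le\e^{-t^2k/2}.
\end{equation}

\emph{Step 3: a lower bound for $\Sigma$.}
We claim that for all $t$ larger than a universal constant,
\begin{equation}\label{eq:Slow}
 \PP\bigl(\Sigma<\e^{-(t+2)j}V(X_1)^2\bigr)\le(c\,\e^{-t/4})^{k/2}.
\end{equation}
Condition on $X_1$, and let $i$ attain the maximum in $V(X_1)$. If $i=0$, then $\Sigma\ge V(X_1)^2$.
Otherwise put $\ell=\lfloor(k-1)/i\rfloor\ge1$, and note that $\ell i\ge\max\{i,k-i\}\ge k/2$.
Choose disjoint sets $I_1,\dots,I_i\subset\{2,\dots,k\}$ with $\ell$ elements each. For $0\le r\le i$ let
\[
 \Sigma_r=\sum_{l_1\in I_1,\dots,l_r\in I_r}\hs{\Phi(X_1,\dots,X_1,X_{l_1},\dots,X_{l_r},\cdot,\dots,\cdot)}^2,
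\]
where $X_1$ occurs $j-i$ times and $i-r$ arguments are free.
Then $\Sigma_0=k^{-i}V(X_1)^2$, and $\Sigma\ge i!\,\Sigma_i$ by the symmetry of $\Phi$.

Given also the vectors indexed by $I_1,\dots,I_{r-1}$, we have $\Sigma_r=\sum_{l\in I_r}Q(X_l)$ for a positive semidefinite quadratic form $Q$ of trace $\Sigma_{r-1}$.
Diagonalizing $Q$ shows that $\Sigma_r/\Sigma_{r-1}$ is a convex combination of chi-square variables with $\ell$ degrees of freedom.
By Jensen's inequality and Stirling's formula, the conditional expectation of $(\Sigma_r/(\ell\Sigma_{r-1}))^{-\ell/4}$ is therefore at most
\[
 (\ell/2)^{\ell/4}\,\Gamma(\ell/4)/\Gamma(\ell/2)\le c^\ell.
\]
Applying this for $r=i,\dots,1$ and then using Markov's inequality, we find
\[
 \PP\bigl(\Sigma_i<\e^{-ti}\ell^i\Sigma_0\bigm|X_1\bigr)\le(c\,\e^{-t/4})^{\ell i}\le(c\,\e^{-t/4})^{k/2}
\]
as soon as $c\,\e^{-t/4}\le1$. Since $i!\,\ell^i\ge(\ell i/\e)^i\ge\e^{-2i}k^i$, this proves \eqref{eq:Slow}.

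\emph{Step 4: conclusion.}
Fix a universal $t$ so large that the right hand sides of \eqref{eq:conc} and \eqref{eq:Slow} add up to less than $\frac12\e^{-12k}$ for all $k\ge1$.
In view of \eqref{eq:Sup}, there is then an outcome for which $\e^{-(3t+2)j}V_0^2\le\Sigma\le(16n)^j$.
So $V_0\le(c_6\sqrt{n/2})^j$.

The vector $v=X_1/|X_1|$ is uniformly distributed and independent of $|X_1|$.
The Paley-Zygmund inequality gives $\PP(|X_1|^2\ge n/2)\ge1/12$. For $u>0$, \eqref{eq:conc} now yields
\[
 \PP\bigl(|\Phi(v,\dots,v)|>(c_6\e^u)^j\bigr)\le12\,\PP\bigl(V(X_1)>\e^{uj}V_0\bigr)\le12\,\e^{-u^2k/2}.
\]
Take $u=\sqrt{2s+6}$ and $A_s=c_6\e^u$.
\end{proof}

\subsection{Growth along great circles and the proof of Theorem~\ref{thm:main}}

\begin{proposition}\label{prop:growth}
For every $s\ge1$ there is a constant $B=B(s)$ such that, for all integers $n,N,k\ge1$, all $1\le q<\infty$ and all $f\in\Pi_N$ on $\sph^n$, the set
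\[
 G=\Bigl\{p\in\sph^n:\PP_v\bigl(|f_{p,v}(z)|\le\e^{BN|z|}|f(p)|\text{ for all }z\in\CC\bigr)\ge1-\e^{-sk}\Bigr\}
\]
satisfies $\int_G|f|^q\ge\e^{-31k}\norm f_q^q$.
\end{proposition}

\begin{proof}
Let $B=\max\{16A_{s+1},8\e^{s+12}\}$. By Taylor's formula, the growth bound in the definition of $G$ holds as soon as
\begin{equation}\label{eq:der}
 |f_{p,v}^{(j)}(0)|\le(BN)^j|f(p)|
\end{equation}
for all $j\ge1$. Note also that $G$ does not change if $(f,N)$ is replaced by $(f^l,lN)$ with an integer $l\ge1$.

\emph{Case 1: $q\le2$ and $N\ge\min\{k,n\}$.}
We prove the claim with $\e^{-13k}$ in place of $\e^{-31k}$.
If $k\ge n$, it follows from Lemma~\ref{lem:low} on $\sph^n$. So let $k<n$ and $\norm f_q=1$.

For a uniformly distributed $k$-dimensional subspace $H\subset p^\perp$, let $\pi(p)$ be the probability that
\[
 \hs{\cD^jf(p)|_H}\le(16N)^j|f(p)|\qquad\text{for all }j\ge1.
\]
For uniform $p$, the pair $(p,H)$ can also be generated as follows: choose a uniformly distributed great $k$-sphere, then a uniform point $p$ on it, and let $H$ be the tangent space at $p$.
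Applying Lemma~\ref{lem:low} on every great $k$-sphere and averaging, we obtain $\int\pi|f|^q\ge2\e^{-12k}$.
Hence the set $G_1=\{\pi\ge\e^{-12k},\ f\ne0\}$ satisfies $\int_{G_1}|f|^q\ge\e^{-12k}$.

For $p\in G_1$ and $1\le j<k$, apply Lemma~\ref{lem:sub} with parameter $s+1$ to $\Phi=(16N)^{-j}\cD^jf(p)/f(p)$.
It shows that \eqref{eq:der} fails for some $j<k$ with probability at most $(k-1)\e^{-(s+1)k}\le\frac12\e^{-sk}$.

Let $\omega(p)$ be the probability that \eqref{eq:der} fails for some $j\ge k$.
Trigonometric polynomials of degree at most $N$ satisfy Bernstein's inequality $\norm{\varphi'}_q\le N\norm\varphi_q$, see \cite[Chapter~X]{Zyg}.
Together with flow invariance, it gives $\int\EE_v|f_{p,v}^{(j)}(0)|^q\dd\sigma(p)\le N^{jq}$. Consequently,
\[
 \int\omega|f|^q\le\sum_{j\ge k}(BN)^{-jq}\int\EE_v|f_{p,v}^{(j)}(0)|^q\dd\sigma(p)\le2B^{-k}.
\]
So $G_2=\{\omega>\frac12\e^{-sk}\}$ satisfies $\int_{G_2}|f|^q\le4(\e^s/B)^k\le\frac12\e^{-12k}$.
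Since $G\supset G_1\setminus G_2$, we conclude that $\int_G|f|^q\ge\frac12\e^{-12k}\ge\e^{-13k}$.

\emph{Case 2: $q\le2$ and $N<\min\{k,n\}$.}
Choose an integer $l$ with $\min\{k,n\}\le lN\le2k$. Put $g=f^l$ and $r=q/l\in(0,2]$, and normalize $\norm g_2=1$.
Case~1, applied to $g$ with exponent $2$, gives $\int_G|g|^2\ge\e^{-13k}$. By \eqref{eq:Beckner} we have $\norm g_4\le3^k$. Therefore
\[
 \e^{-26k}\le\Bigl(\int_G|g|^2\Bigr)^2\le\int_G|g|^r\int|g|^{4-r}\le81^k\int_G|f|^q.
\]
The claim follows, because $\norm f_q^q=\int|g|^r\le1$ and $81\le\e^5$.

\emph{Case 3: $q>2$.}
Apply the previous cases to $f^l$ with $l=\lfloor q\rfloor$ and exponent $q/l\in[1,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_1=200\max\{2\e^{31},4c_0\}$.
We may assume $q<\infty$, since the remaining case follows by letting $q\to\infty$.
Lemma~\ref{lem:transfer} with $G=\sph^n$ gives \eqref{eq:main} with $m=2N$.

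For the other exponent, put $s=31/\varepsilon$, $k=\lceil s^{-1}\log(4/\eta)\rceil$ and $C_\varepsilon=16B(s)/\log2$.
Then $\e^{-sk}\le\eta/4$, so the set $G$ of Proposition~\ref{prop:growth} satisfies \eqref{eq:hyp} with $m=C_\varepsilon aN$.
Since $\e^{31k}\le\e^{31}(4/\eta)^\varepsilon$, we obtain
\[
 \norm f_q^q\le\e^{31k}\int_G|f|^q\le\frac{2\e^{31}}\eta\Bigl(\frac4\eta\Bigr)^\varepsilon\Bigl(\frac{4c_0}\eta\Bigr)^{C_\varepsilon aNq}\int_S|f|^q
 \le\Bigl(\frac{c_1}{\gamma\vartheta}\Bigr)^{C_\varepsilon aNq+1+\varepsilon}\int_S|f|^q.\qedhere
\]
\end{proof}

\subsection{Proof of the spectral inequality and of observability}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
We may assume $E>0$ and $\norm f_2=1$.
By Lemma~\ref{lem:transfer}, it suffices to verify \eqref{eq:hyp} on a set $G$ with $\int_G|f|^2\ge2/3$, once for each of the two terms in the minimum.

The $D_\alpha$ preserve the spectral subspace, so \eqref{eq:forms} gives $\int\hs{\cD^jf}^2\le E^j$.
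On the set provided by Lemma~\ref{lem:good} we then have $|f_{p,v}(z)|\le\e^{2\sqrt E|z|}|f(p)|$ for all $v$ and $z$. This settles the term $a\sqrt E$.

For the second term we show that a random great circle sees only frequencies of order $\sqrt{E/n}$.
Write $f_{p,v}(t)=\sum_l\hat f_{p,v}(l)\e^{ilt}$ and $\mu_l=\int\EE_v|\hat f_{p,v}(l)|^2\dd\sigma(p)$. Replacing $v$ by $-v$ shows that $\mu_l=\mu_{-l}$. Flow invariance gives
\begin{equation}\label{eq:mu}
 \int\EE_vf_{p,v}(t)\,\overline{f(p)}\dd\sigma(p)=\sum_l\mu_l\cos(lt),\qquad
 \int\EE_v|f_{p,v}^{(j)}(0)|^2\dd\sigma(p)=\sum_ll^{2j}\mu_l.
\end{equation}
If $-\Delta Y=\lambda Y$ and $Y\neq0$, then $\EE_vY_{p,v}(t)=g_\lambda(t)Y(p)$. Here the zonal function $g_\lambda$ is a trigonometric polynomial with $g_\lambda(0)=1$ and $g_\lambda''+(n-1)\cot t\,g_\lambda'=-\lambda g_\lambda$.
By \eqref{eq:mu} applied to $Y$, the function $u(\tau)=g_\lambda(i\tau)$ is a convex combination of functions $\cosh(l\tau)$.
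Hence $u''\ge u'/\tau\ge0$ for $\tau>0$, and
\[
 \lambda u=u''+(n-1)\coth\tau\,u'\ge nu'/\tau.
\]
It follows that $u(\tau)\le\e^{\lambda\tau^2/(2n)}$.
Expanding $f$ into eigenfunctions in \eqref{eq:mu}, we get $\sum_l\mu_l\cosh(l\tau)\le\e^{E\tau^2/(2n)}$. The choice $\tau^2=2jn/E$ gives
\[
 \int\EE_v|f_{p,v}^{(j)}(0)|^2\dd\sigma(p)\le(2j)!\,\tau^{-2j}\e^j\le(2\e jE/n)^j.
\]
By Lemma~\ref{lem:good}, there is a set $G$ with $\int_G|f|^2\ge2/3$ on which
\[
 \EE_v|f_{p,v}^{(j)}(0)|^2\le(8\e jE/n)^j|f(p)|^2\qquad\text{for all }j\ge1.
\]

Fix $p\in G$, and let $\Lambda=\log(4/\eta)\le10L$.
By \eqref{eq:forms}, $f_{p,v}^{(j)}(0)$ is a polynomial of degree at most $j$ in $v$.
We apply \eqref{eq:Beckner} to it with $r=2+\Lambda/j$. (For $n=1$ its modulus does not depend on $v$, so that this step is trivial.)
Markov's inequality then shows that
\[
 |f_{p,v}^{(j)}(0)|\le\e^j\bigl(8\e(j+\Lambda)E/n\bigr)^{j/2}|f(p)|
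\]
fails with probability at most $\e^{-jr}=\e^{-2j}\eta/4$. So it holds for all $j\ge1$ with probability at least $1-\eta/4$.

Put $x=16\sqrt{8\e^3}\,b$. For these directions and $|z|\le16a$, the value $|f_{p,v}(z)|$ is at most $|f(p)|$ times
\begin{align*}
 \sum_{j\ge0}\frac{x^j(j+\Lambda)^{j/2}}{j!}
 &\le\e^{x\sqrt{2\Lambda}}+\sum_{j\ge1}\frac{(\sqrt{2\e}\,x)^j}{\sqrt{j!}}
 \le\e^{x\sqrt{2\Lambda}}+\bigl(\e^{4\e x^2}-1\bigr)^{1/2}\\
 &\le\e^{x\sqrt{2\Lambda}}+4x\,\e^{6x^2}\le\exp\bigl(6x^2+4x+x\sqrt{2\Lambda}\bigr).
\end{align*}
Here we used $j+\Lambda\le2\max\{j,\Lambda\}$, $j^j\le\e^jj!$, and the Cauchy-Schwarz inequality.
Since $L\ge\log2$, this proves \eqref{eq:hyp} with $m=c_2(b^2+b\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:obs}]
By Theorem~\ref{thm:spec}, we have $\norm f_2^2\le d_0\e^{d_1\sqrt E}\norm f_{L^2(S)}^2$ for all $E>0$ and $f\in\Ran P_{-\Delta}((-\infty,E])$, where $d_0=c_1/(\gamma\vartheta)$ and $d_1=2c_2a\log d_0$.
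For a non-negative self-adjoint operator, such an inequality implies the observability estimate with
\[
 C_{\mathrm{obs}}^2=\frac{C_1d_0}T(2d_0+1)^{C_2}\exp\Bigl(\frac{C_3d_1^2}T\Bigr)
\]
and universal $C_1,C_2,C_3$, see \cite[Theorem~2.8]{NTTV}. It remains to note that $L\ge\log2$ and $\log d_0\le cL$.
\end{proof}

\subsection{Proof of the Euclidean inequality in Corollary~\ref{cor:flat}}\label{ssec:flat}

Choose a Schwartz function $\phi$ with $\phi(0)=1$, $|\phi|\le1$ and $\hat\phi$ supported in the unit ball.
Then $f\phi(\delta\,\cdot)$ is a Schwartz function whose Fourier transform is supported in $\{|\xi|\le\lambda+\delta\}$.
Letting $\delta\to0$ and using Fatou's lemma, we see that it suffices to treat Schwartz functions $f$. For these we may also assume $q<\infty$.

Write the points of $\sph^n_R$ as $(x',x_{n+1})$. Let $P_R$ be the Taylor polynomial of $f$ at $0$ of degree $N=\lceil6\lambda R\rceil$. For $|x'|\le R$,
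\[
 |f(x')-P_R(x')|\le\norm{\hat f}_{L^1}\frac{(\lambda R)^{N+1}}{(N+1)!}\le2^{-N}\norm{\hat f}_{L^1}.
\]
Fix $\rho>0$, and put $S^\rho=S\cup\{|x'|\ge\rho\}$ and $S_R=\{(x',x_{n+1})\in\sph^n_R:x'\in S^\rho\}$.
A cap of radius $a$ that is not contained in $S_R$ lies within a bounded distance of one of the two poles.
There the projection to $x'$ is bi-Lipschitz, with constants tending to $1$ as $R\to\infty$.
So, for large $R$, the set $S_R$ is $(\gamma/2,a)$-thick, and $\vartheta\ge1/2$.

We apply Theorem~\ref{thm:main} to the spherical polynomial $P_R(x')$ and the set $S_R$.
On each hemisphere the surface measure is $(1-|x'|^2/R^2)^{-1/2}\dd x'$. Since $f$ decays rapidly, the limit $R\to\infty$ gives
\[
 \norm f_{L^q(\RR^n)}\le(4c_1/\gamma)^{6C_\varepsilon a\lambda+(1+\varepsilon)/q}\norm f_{L^q(S^\rho)}.
\]
Finally, let $\rho\to\infty$.\qed

\section{Discussion of sharpness}\label{sec:sharp}

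We return to $R=1$. A uniform point of $K(x,a)$ can be written as $y=x\cos r+v\sin r$.
Here $v$ is a uniform unit vector in $x^\perp$, and $r$ is independent of $v$, with density proportional to $\sin^{n-1}r$ on $[0,a]$.

\begin{example}[The exponent]
Let $M=\lceil\pi/a\rceil$, let $T_M$ be the Chebyshev polynomial of degree $M$, and put $S_\delta=\{|T_M(x_1)|\le\delta\}$.
This is the $(\arcsin\delta)/M$-neighbourhood of $M$ parallels, and every point of the sphere lies within distance $a/2$ of one of them.
For fixed $d$ and $a$ and small $\delta$, the set $S_\delta$ is therefore $(\gamma,a)$-thick with $\gamma$ comparable to $\delta$, and $\sigma(S_\delta)=O(\delta)$.
For $m=\lfloor N/M\rfloor$ and $f=T_M(x_1)^m$ we get $\norm f_{L^q(S_\delta)}=O(\delta^{m+1/q})$.
Thus in no dimension can the exponent in \eqref{eq:main} be lowered below $\lfloor N/\lceil\pi/a\rceil\rfloor+1/q$.
\end{example}

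\begin{example}[The factor $\vartheta$]
Integrating the derivatives of $\sin^nr$ and $\sin^nr\cos r$ over $[0,a]$, we find
\[
 \EE\cos r\ge0,\qquad d\,\EE\cos^2r-1=n\cos a\,\EE\cos r.
\]
Hence $\EE\cos^2r\le\vartheta+(\vartheta\,\EE\cos^2r)^{1/2}$, which gives $\EE\cos^2r\le3\vartheta$.
It follows that $\EE y_1^2\le3\vartheta+1/n\le5\vartheta$ for every centre $x$. So $S=\{x_1^2\le10\vartheta\}$ is $(1/2,a)$-thick.
For $f=x_1^N$ we obtain
\[
 \liminf_{N\to\infty}\bigl(\norm f_q/\norm f_{L^q(S)}\bigr)^{1/N}\ge(10\vartheta)^{-1/2}.
\]
The base in \eqref{eq:main} must therefore contain a negative power of $\vartheta$.
In particular, the constant $c(d)$ in Theorem~\ref{thm:DV}, which covers all radii at once, necessarily tends to infinity with $d$.
\end{example}

It remains to show that the quadratic term in Theorem~\ref{thm:spec} really occurs.
We remove a tube around a great sphere whose codimension is adapted to the parameters.

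\begin{proof}[Proof of Theorem~\ref{thm:two}]
Since $\vartheta\ge1/4$, the upper bound follows from Theorem~\ref{thm:main} with $\varepsilon=1$ and Theorem~\ref{thm:spec} with $E=N(N+d-2)$.

As $\mathcal C\ge1$, we may assume $\mu\ge2\cdot10^6$ in the lower bound. Put
\[
 k=\min\{d-2,\lfloor10^{-6}\mu\rfloor\},\qquad u(x)=(x_1^2+\dots+x_k^2)^{1/2},\qquad r_0=\frac a8\sqrt{k/d},
\]
and $S=\{u\ge r_0\}$. Note that $2\le k\le\min\{N,d-2\}$.

\emph{Step 1: $S$ is $(1/24,a)$-thick.}
Given a centre $x$, let $P$ be the orthogonal projection onto a $(k-1)$-dimensional subspace of $(\RR^k\times\{0\})\cap x^\perp$. Then $u(y)\ge|Pv|\sin r$.
The density of $r$ is nondecreasing, so $\sin r\ge\sin(a/2)\ge a/\pi$ with probability at least $1/2$. Moreover,
\[
 \EE|Pv|^2=\frac{k-1}n\ge\frac k{2d},\qquad\EE|Pv|^4=\frac{(k-1)(k+1)}{n(n+2)}\le3(\EE|Pv|^2)^2.
\]
By the Paley-Zygmund inequality, $|Pv|\ge\frac12\sqrt{k/d}$ with probability at least $1/12$. If both events occur, then $y\in S$.

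\emph{Step 2: the distribution of $u$.}
Let $F(t)=\sigma(u\le t)$. The density of $u$ on $[0,1]$ is proportional to $t^{k-1}(1-t^2)^{(d-k-2)/2}$. Since $k\le d-2$,
\begin{equation}\label{eq:doubling}
 F(\lambda t)\le\lambda^kF(t)\qquad(\lambda\ge1,\ t>0).
\end{equation}
With $\varrho^2=12N/(N+d)$ we also have
\begin{equation}\label{eq:moment}
 \int u^{2N}=\prod_{i=0}^{N-1}\frac{k+2i}{d+2i}\le(\varrho/2)^{2N},\qquad\text{and hence}\quad F(\varrho)\ge\frac34.
\end{equation}

\emph{Step 3: the polynomial.}
Let $M$ be the least odd integer with $M\ge16\varrho/r_0$. As $k\le\min\{N,d\}$, we have $\varrho\ge r_0$, and so $16\le M\le18\varrho/r_0$.
Put $m=\lfloor N/M\rfloor$ and $\beta=a\sqrt{N(N+d)/d}$. Then $\beta\ge\sqrt\mu\ge1000\sqrt k$ and $N/M\ge\beta\sqrt k/500$. Therefore
\[
 m\ge\beta\sqrt k/1000\ge k.
\]
If $k=d-2$, then $\beta\sqrt k\ge aN/\sqrt2$. Otherwise $k\ge\mu/(2\cdot10^6)$. In both cases $m\ge c\mu$.
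With $r_1=\varrho/M\le r_0/16$ define
\[
 f=\Bigl(\frac{T_M(u/\varrho)}{u/r_1}\Bigr)^m.
\]
This is an even polynomial in $u$ of degree at most $N$, so $f\in\Pi_N$.

We have $|T_M(t)|=|\sin(M\arcsin t)|$ for $0\le t\le1$, and $|T_M(t)|\le(2t)^M$ for $t\ge1$. Consequently,
\[
 |f|\ge2^{-m}\ \ (u\le r_1),\qquad|f|\le(r_1/u)^m\ \ (0<u\le\varrho),\qquad|f|\le M^{-m}(2u/\varrho)^N\ \ (u>\varrho).
\]
The first bound gives $\norm f_2^2\ge4^{-m}F(r_1)$.
We split $S\cap\{u\le\varrho\}$ into the shells $2^lr_1\le u<2^{l+1}r_1$ with $l\ge4$.
By \eqref{eq:doubling} and \eqref{eq:moment} we have $1\le\frac43M^kF(r_1)$. Using the same two estimates and $k\le m$, we obtain
\[
 \int_S|f|^2\le\sum_{l\ge4}4^{-lm}2^{(l+1)k}F(r_1)+M^{-2m}
 \le\bigl(2\cdot8^{-m}+\tfrac43\,16^{-m}\bigr)F(r_1)\le4\cdot2^{-m}\norm f_2^2.
\]
Thus $\mathcal C\ge2^{m/2-1}$, and the lower bound follows from $m\ge c\mu$.
\end{proof}

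\end{document}
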